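\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{A Short Proof of Blind Data Recovery in Massive MIMO via $\ell_3$-norm Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A massive MIMO receiver can exploit channel sparsity to detect data without first estimating the channel. Xue, Shen, Lau, Zhang and Letaief showed that maximizing an $\ell_3$-norm over the Stiefel manifold recovers the data approximately, up to phases and a permutation. We give a short, self-contained proof of their theorem. Each column of a maximizer is compared directly with one transmitted sequence. The mean of the difference is bounded by the inequality $2t^{3/2}\le t+t^2$, and its fluctuation by the spectral norm of a single random matrix. No covering or chaining argument is used. The proof also gives a better bound: for $K$ users, a fixed sparsity level and squared error $\delta$, order $K^2/\delta$ antennas suffice in place of $K^{5/2}/\delta^2$, up to logarithms. The argument extends to Gaussian noise and unequal large-scale fading.
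\end{abstract}

\section{Introduction}

In a massive multiple-input multiple-output (MIMO) uplink, pilots can take up a large part of each coherence block. Blind detection avoids most of this cost, and it benefits from the sparsity of the channel in the angular domain \cite{zyz}. Xue et al.\ \cite{xue} proposed to detect the data by maximizing an $\ell_3$-norm over the Stiefel manifold. Their main result \cite[Theorem 5]{xue} concerns $K$ users, $M$ receive antennas and a noiseless Bernoulli--Gaussian channel with sparsity level $\theta$. It states that a global maximizer has normalized squared error at most $\delta$, with probability at least $1-M^{-1}$, once
\begin{equation}\label{eq:old}
M\ge c\,\delta^{-2}K\log K\,(\theta K\log^2K)^{3/2}.
\end{equation}

The proof in \cite{xue} identifies the maximizers of the expected objective and then invokes a theorem of Shen et al.\ \cite[Theorem 2.1]{shen}, which is stated for real square dictionaries. That theorem, like its $\ell_4$ predecessor \cite{zhai}, has two parts. One is a sharpness estimate for the expected objective. The other is a uniform concentration theorem for heavy-tailed processes on the manifold. Such theorems are usually proved by combining truncation, pointwise tail bounds, Lipschitz estimates and a covering argument, as in \cite[Appendix F]{qu}. The later $\ell_3$ analysis on the sphere in \cite{hrp} also relies on a general theorem of this kind. Sharper uniform bounds for empirical moments are known \cite{gr,acs}, but they rest on chaining.

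This paper proves the theorem of \cite{xue} without any of these results. The contributions are the following.
\begin{itemize}
\item \textbf{A Direct Proof:} Three short lemmas give the theorem for complex data and any frame length. The key observation is that $|ya|^3$ is a Lipschitz function of the quadratic form $|ya|^2$, so the supremum over all directions $a$ reduces to an eigenvalue. We also include the proofs of the classical inequalities involved.
\item \textbf{A Better Antenna Requirement:} We estimate only the difference between the objective at a candidate column and at a true one. This difference fluctuates less when the two are close, which improves $\delta^{-2}$ to $\delta^{-1}$ up to logarithms. The power of $K$ also drops, and the dependence on $\theta$ is explicit.
\item \textbf{Noise and Unequal Fading:} Changing one of the three lemmas gives a guarantee for the noisy model.
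\end{itemize}

The individual tools are known. Symmetrization and contraction are classical \cite{lt}, and we use the one-sided form of contraction found in \cite{mz}. The closest precedent in method is due to Adamczak \cite{adam}, who used these two tools to shorten and sharpen the analysis of an $\ell_1$ dictionary learning algorithm. Localizing a supremum by subtracting an offset is an idea taken from \cite{lrs}. The random matrix is bounded by the method of Ahlswede and Winter \cite{aw}. The expected objective is computed by conditioning on the channel support, as in \cite{xue,shen}.

Section \ref{sec:model} fixes the model. Section \ref{sec:theory} states the theorems and the three lemmas, and Section \ref{sec:conc} concludes. Appendices \ref{app:gap}--\ref{app:main} contain the whole proof of the main theorem, and Appendix \ref{app:noisy} treats noise.

\emph{Notations}: $A^H$ is the conjugate transpose of $A$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_3^3=\sum_{i,k}|A_{ik}|^3$. The symbol $\preceq$ is the positive semidefinite order, $u_+=\max\{u,0\}$, and logarithms are natural. Finally, $\epsilon_1,\dots,\epsilon_M$ are independent uniform signs, independent of everything else.

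\section{System Model}\label{sec:model}

\subsection{Signal and Channel Model}

There are $K\ge2$ users, each sending $T\ge K$ symbols. As in \cite{xue}, the data matrix $X\in\C^{K\times T}$ satisfies
\[
X^H\in St_K(\C^T)=\{A\in\C^{T\times K}:A^HA=I_K\}.
\]
We denote the columns of $X^H$ by $x_1,\dots,x_K$. In the angular domain the receiver observes
\begin{equation}\label{eq:model}
Y=HG^{1/2}X+Z\in\C^{M\times T}.
\end{equation}
The entries of $H\in\C^{M\times K}$ are i.i.d.\ $\mathcal{BG}(\theta)$ with $0<\theta<1$. That is, each is a $\mathrm{Ber}(\theta)$ variable times an independent $\mathcal{CN}(0,1)$ variable. The matrix $G=\mathrm{diag}[G_1,\dots,G_K]$ holds the known positive large-scale gains. The noise $Z$ is independent of $H$ and has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries. The \emph{noiseless case} is $G=I_K$ and $Z=0$.

\subsection{Detection Problem and Error Measure}

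The detector of \cite{xue} solves
\begin{equation}\label{eq:prob}
\max_{A\in St_K(\C^T)}\ \|YAG^{-1/2}\|_3^3 .
\end{equation}
Let $y_1,\dots,y_M$ be the rows of $Y$, which are i.i.d. For unit vectors $a,x\in\C^T$, put
\[
F(a)=\sum_{m=1}^M|y_ma|^3,\qquad \mu(a)=\E|y_1a|^3,\qquad d(a,x)=\sqrt{1-|x^Ha|^2}.
\]
If $A$ has columns $a_1,\dots,a_K$, the objective in \eqref{eq:prob} equals $\sum_kG_k^{-3/2}F(a_k)$.

\begin{defn}[Detection error]
For $A\in St_K(\C^T)$, let
\[
\err(A)=\min_{\Xi}\frac1K\|A\Xi-X^H\|_F^2,
\]
where $\Xi$ ranges over the phase-permutation matrices, i.e., products of a diagonal unitary matrix and a permutation matrix.
\end{defn}

Since $\min_{|z|=1}\|za-x\|^2=2-2|x^Ha|\le2d(a,x)^2$, every permutation $\pi$ gives
\begin{equation}\label{eq:err}
\err(A)\le\frac2K\sum_{k=1}^Kd(a_k,x_{\pi(k)})^2\le2 .
\end{equation}

\section{Recovery Guarantees for $\ell_3$-norm Maximization}\label{sec:theory}

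\subsection{Analysis of the Noiseless Case}

The last assertion of the next theorem is \cite[Theorem 5]{xue}.

\begin{thm}[Recovery without noise]\label{thm:main}
Let $Y=HX$, $\delta>0$, $L=\log(MK)$ and $C_0=2^{16}$. If
\begin{equation}\label{eq:new}
M\ge C_0\,\frac{(\theta K+2L)^2L}{\theta(1-\theta)^2\,\delta},
\end{equation}
then, with probability at least $1-M^{-1}$, every optimal solution $A$ of Problem \eqref{eq:prob} satisfies $\err(A)\le\delta$. The same conclusion holds under \eqref{eq:old} with
\begin{equation}\label{eq:c}
c=C_1(1-\theta)^{-4}\max\{1,(\theta K)^{-5}\},
\end{equation}
where $C_1$ is an absolute constant.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix \ref{app:main}.
\end{IEEEproof}

\begin{rem}
In particular, $c=C_1(1-\theta)^{-4}\theta^{-5}$ works for all $K$, $T$ and $\delta$, and an absolute constant works throughout $1/K\le\theta\le1/2$. We have not optimized the constants, and we do not claim that the power of $K$ in \eqref{eq:new} is optimal.

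The dependence on $\theta$ is not displayed in \cite{xue}. It is present in \cite{shen}, and it is needed at both ends of $(0,1)$. To see this, fix $K$ and $M$. As $\theta\to0$, with probability tending to one we have $Y=0$, and then every $A$ is optimal. As $\theta\to1$, the laws of $HX$ and $HUX$ have the same limit in total variation for every unitary $U$, so $X$ and $UX$ cannot be told apart.
\end{rem}

\subsection{Three Lemmas}

The first lemma assigns the columns of any feasible point to distinct users, so that each column loses in expectation an amount proportional to its squared distance from its user.

\begin{lem}[Expected loss]\label{lem:gap}
In the noiseless case, let $\kappa=\theta(1-\theta)/4$. For every $A\in St_K(\C^T)$ there is a permutation $\pi$ such that
\[
\mu(x_{\pi(k)})-\mu(a_k)\ge\kappa\,d(a_k,x_{\pi(k)})^2\qquad\text{for all }k.
\]
\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:gap}.
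\end{IEEEproof}

The second lemma bounds what a column can gain by chance. The gain is at most linear in the distance, apart from a remainder controlled by the Hermitian matrix
\begin{equation}\label{eq:S}
S=\sum_{m=1}^M\epsilon_m\|y_m\|\,y_m^Hy_m .
\end{equation}

\begin{lem}[Random gain]\label{lem:fluct}
Let $y_1,\dots,y_M$ be any i.i.d.\ rows with $\E\|y_1\|^3<\infty$. Fix a unit vector $x$ and $s\ge0$. There is a random variable $\Delta\ge0$ with $\E\Delta\le6\,\E(\|S\|-s)_+$ such that, for all unit vectors $a$,
\[
F(a)-F(x)\le M\big(\mu(a)-\mu(x)\big)+6s\,d(a,x)+\Delta .
\]
\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:fluct}.
\end{IEEEproof}

The third lemma gives a value of $s$ for which the remainder is negligible.

\begin{lem}[Spectral norm]\label{lem:norm}
Let $M,n\ge2$, and let $y_1,\dots,y_M\in\C^{1\times n}$ be i.i.d.\ rows with
\[
\E\,y_1^Hy_1\preceq vI_n,\qquad \E\,e^{\|y_1\|^2/2}\le e^{\rho},\qquad 0<v\le1 .
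\]
Put $L=\log(Mn)$, $R=2\rho+4L$ and $s=3R\sqrt{MvL}$. If $Mv\ge RL$, then $\E(\|S\|-s)_+\le R^2/M$.
\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:norm}.
\end{IEEEproof}

At a maximizer, the gains $6sd$ must pay for the losses $\kappa Md^2$. This keeps the root mean square of $d$ within order $s/(\kappa M)$, which is the content of Theorem \ref{thm:main}.

\subsection{Analysis of the Noisy Case}

Multiplying $G$ and $\sigma^2$ by a common factor leaves Problem \eqref{eq:prob} unchanged. We may therefore normalize so that $\max_kG_k+\sigma^2=1$.

\begin{thm}[Recovery with noise and unequal fading]\label{thm:noisy}
Let $Y$ follow \eqref{eq:model} with this normalization. Let $g=\min_kG_k$, $\delta>0$ and $L=\log(MT)$. If
\begin{equation}\label{eq:noisy}
M\ge C_0\,\frac{(\theta K+\sigma^2T+2L)^2L}{g^{11/2}\,\theta^2(1-\theta)^2\,\delta},
\end{equation}
then, with probability at least $1-M^{-1}$, every optimal solution $A$ of Problem \eqref{eq:prob} satisfies $\err(A)\le\delta$.
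\end{thm}
\begin{IEEEproof}
The proof is in Appendix \ref{app:noisy}.
\end{IEEEproof}

\begin{rem}
The noisy statement \cite[Theorem 6]{xue} assumes \eqref{eq:old} and has an error radius of at least $\delta/\sqrt K$. Suppose that $\theta$ and $g$ are fixed, $T\le M$ and $\sigma^2T=O(K)$. Then \eqref{eq:noisy} gives that radius as soon as $M/\log^3M$ exceeds a constant times $K^{5/2}/\delta$, which follows from \eqref{eq:old} for a suitable $c$.

Some dependence on $T$ is necessary, although none is displayed in that statement. Fix $M\ge K$, $G$ and $\sigma>0$, and let $T\to\infty$. The matrix $N=Z(I-X^HX)$ satisfies $NN^H/T\to\sigma^2I_M$ in probability, while $\|Y-N\|$ stays bounded in probability. Hence $\|Ya\|_3/\sqrt T\le\sigma\sqrt{1-\|Xa\|^2}+o(1)$ uniformly over unit vectors $a$. The first $K$ columns of $N^H(NN^H)^{-1/2}$ are orthonormal, and each attains $\sigma+o(1)$. So the maximizers satisfy $XA\to0$, and their error tends to $2$.
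\end{rem}

\section{Conclusions}\label{sec:conc}

We proved the recovery theorem for $\ell_3$-based blind detection by setting a quadratic expected loss against a linear random gain, one column at a time. A single spectral norm takes the place of uniform concentration over the Stiefel manifold. The argument lowers the number of antennas required and carries over to noise and unequal fading. Like the original theorem, it concerns global maximizers, and it does not show that an iterative algorithm finds one.

\appendix

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

By Bessel's inequality, all row and column sums of the matrix $P_{ik}=|x_i^Ha_k|^2$ are at most $1$. Each row and each column therefore has at most one entry larger than $1/2$. Choose a permutation $\pi$ such that all these entries lie among the positions $(\pi(k),k)$.

Fix $k$, and write $p_i=P_{ik}$ and $d^2=1-p_{\pi(k)}$. Since $p_i\le1/2$ for $i\ne\pi(k)$,
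\[
\sum_ip_i^2\le p_{\pi(k)}+\tfrac12(1-p_{\pi(k)})=1-\tfrac12d^2 .
\]
Let $b_1,\dots,b_K$ be the Bernoulli variables in the first row of $H$. Given these, $y_1a_k$ is $\mathcal{CN}(0,t)$ with $t=\sum_ib_ip_i$. Hence $\mu(a_k)=\gamma\,\E t^{3/2}$ and $\mu(x_{\pi(k)})=\gamma\theta$, where $\gamma=\frac34\sqrt\pi>1$ is the third absolute moment of $\mathcal{CN}(0,1)$. Now
\[
\E t\le\theta,\qquad
\E t^2=(\E t)^2+\theta(1-\theta)\sum_ip_i^2\le\theta-2\kappa d^2 .
\]
The inequality $2t^{3/2}\le t+t^2$ gives $\E t^{3/2}\le\theta-\kappa d^2$, and the lemma follows.

\subsection{Proof of Lemma \ref{lem:fluct}}\label{app:fluct}

All suprema below are over unit vectors. Write $d(a)=d(a,x)$ and $f_m(a)=|y_ma|^3-|y_mx|^3$, and define
\[
\Delta=\sup_a\Big\{\sum_m\big(f_m(a)-\E f_m(a)\big)-6s\,d(a)\Big\}.
\]
Taking $a=x$ shows that $\Delta\ge0$. It remains to bound $\E\Delta$.

\emph{Symmetrization.} Let $f_m'$ be formed from an independent copy of the rows. By Jensen's inequality, replacing $\E f_m$ by $f'_m$ can only increase the expected supremum. The processes $f_m-f_m'$ are independent and symmetric, so they may be multiplied by $\epsilon_m$. Splitting the supremum into two parts with the same law gives
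\begin{equation}\label{eq:sym}
\E\Delta\le2\,\E\sup_a\Big\{\sum_m\epsilon_mf_m(a)-3s\,d(a)\Big\}.
\end{equation}

\emph{From cubes to squares.} Put $q_m(a)=\frac32\|y_m\|\,(|y_ma|^2-|y_mx|^2)$. The slope of $t^{3/2}$ on $[0,\|y_m\|^2]$ is at most $\frac32\|y_m\|$, so
\[
|f_m(a)-f_m(a')|\le|q_m(a)-q_m(a')| .
\]
For bounded real functions $u,f$ and one uniform sign $\epsilon$, we have the identity
\[
\E_\epsilon\sup_a\{u(a)+\epsilon f(a)\}=\tfrac12\sup_{a,a'}\{u(a)+u(a')+|f(a)-f(a')|\}.
\]
Apply it to $\epsilon_m$, with the rows and the other signs fixed. It shows that replacing $f_m$ by $q_m$ can only increase the right side of \eqref{eq:sym}. We make this replacement for $m=1,\dots,M$ in turn.

\emph{The quadratic supremum.} The Hermitian matrix $aa^H-xx^H$ has rank at most two, trace zero and squared Frobenius norm $2d(a)^2$. Its nonzero eigenvalues are therefore $\pm d(a)$, and
\[
\sum_m\epsilon_mq_m(a)=\tfrac32\tr\big(S(aa^H-xx^H)\big)\le3\|S\|\,d(a).
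\]
Since $0\le d(a)\le1$, we conclude that $\E\Delta\le6\,\E\sup_a(\|S\|-s)\,d(a)\le6\,\E(\|S\|-s)_+$.

\subsection{Proof of Lemma \ref{lem:norm}}\label{app:norm}

We use the Golden--Thompson inequality \cite[Section IX.3]{bhatia}: $\tr e^{B+V}\le\tr(e^Be^V)$ for Hermitian $B$ and $V$.\footnote{Only the case $V=tww^H$ with $\|w\|=1$ is needed, and it has a short proof. Let $D=B+tww^H$ and $\varphi(t)=\tr e^D$. Then $\varphi'=w^He^Dw$ and $\varphi''=\int_0^1(w^He^{rD}w)(w^He^{(1-r)D}w)\,dr\le\varphi'$, by Jensen's inequality applied to each factor. So $e^{-t}\varphi'(t)$ is nonincreasing. Integration gives $\varphi(t)\le\varphi(0)+(e^t-1)\varphi'(0)=\tr(e^Be^V)$ for either sign of $t$.}

Let $V_m$ be the $m$-th term of \eqref{eq:S} if $\|y_m\|^2\le R$, and zero otherwise. Put $S'=\sum_mV_m$ and $\lambda=R^{-1}\sqrt{L/(Mv)}$. Then
\[
\E V_m=0,\qquad \E V_m^2\preceq R^2vI,\qquad \|\lambda V_m\|\le\lambda R^{3/2}\le1 .
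\]
Since $e^u\le1+u+u^2$ on $[-1,1]$, we get $\E e^{\pm\lambda V_m}\preceq(1+L/M)I$. Removing one independent summand at a time by Golden--Thompson gives
\[
\E e^{\lambda\|S'\|}\le\E\tr e^{\lambda S'}+\E\tr e^{-\lambda S'}\le2n(1+L/M)^M\le2ne^L .
\]
Now $u_+\le e^{\lambda u}/(2\lambda)$, $\lambda s=3L$ and $1/\lambda\le R\sqrt M$. Therefore
\[
\E(\|S'\|-s)_+\le ne^{-2L}/\lambda\le R/M .
\]
For the discarded terms, note that $R\ge4$ and that $r^{3/2}e^{-r/2}$ decreases for $r\ge3$. Hence
\[
\E\|S-S'\|\le M\,\E\big[\|y_1\|^3\mathbf 1_{\{\|y_1\|^2>R\}}\big]\le MR^{3/2}e^{\rho-R/2}\le R^{3/2}/M .
\]
The two bounds add up to at most $R^2/M$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume $M\ge2$ and, by \eqref{eq:err}, $\delta<2$. Let $h_m$ be the rows of $H$. Since $y_m=h_mX$ and $XX^H=I_K$, the norm $\|S\|$ is unchanged if each $y_m$ is replaced by $h_m$. These rows satisfy
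\[
\E h_1^Hh_1=\theta I_K,\qquad \E e^{\|h_1\|^2/2}=(1+\theta)^K\le e^{\theta K}.
\]
So Lemma \ref{lem:norm} applies with $n=K$, $v=\theta$ and $\rho=\theta K$; its hypothesis $Mv\ge RL$ follows from \eqref{eq:new}. With the resulting $s$, let $\Delta_i$ be given by Lemma \ref{lem:fluct} for $x=x_i$. Then $\E\Delta_i\le6R^2/M$. By Markov's inequality, with probability at least $1-M^{-1}$,
\begin{equation}\label{eq:event}
\frac1K\sum_i\Delta_i\le6R^2 .
\end{equation}

Assume \eqref{eq:event}, and let $A$ be any maximizer. Take $\pi$ from Lemma \ref{lem:gap} and put $d_k=d(a_k,x_{\pi(k)})$. Optimality, Lemmas \ref{lem:gap} and \ref{lem:fluct}, and the AM--GM inequality give
\begin{equation}\label{eq:chain}
\begin{aligned}
0\le\sum_k\big(F(a_k)-F(x_{\pi(k)})\big)
&\le\sum_k\big(-\kappa Md_k^2+6sd_k+\Delta_{\pi(k)}\big)\\
&\le\sum_k\Big(-\frac{\kappa M}2d_k^2+\frac{18s^2}{\kappa M}+\Delta_{\pi(k)}\Big).
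\end{aligned}
\end{equation}
Using \eqref{eq:err}, $s^2=9R^2MvL$ and $vL/\kappa\ge1$, we obtain
\begin{equation}\label{eq:final}
\err(A)\le\frac4{\kappa M}\Big(\frac{162R^2vL}{\kappa}+6R^2\Big)\le\frac{672R^2vL}{\kappa^2M}.
\end{equation}
Here $R=2(\theta K+2L)$, $v=\theta$ and $\kappa=\theta(1-\theta)/4$. Since $672\cdot64\le C_0$, the right side is at most $\delta$ by \eqref{eq:new}.

It remains to check that \eqref{eq:old} and \eqref{eq:c} imply \eqref{eq:new}. Take $C_1=(2^{17}C_0)^2$. Write $q=\theta K$ and $M=uKq^{3/2}\log^4K$, so that \eqref{eq:old} reads $u\ge c/\delta^2\ge1$. Then
\[
1\le L\le\log u+8\log K\le20u^{1/6}\log K,\qquad q+2L\le3L\max\{1,q\}.
\]
Consequently,
\[
\frac{(q+2L)^2L}{\theta M}\le\frac{9\cdot20^3\max\{1,q\}^2}{\sqrt u\,q^{5/2}\log K}
\le\frac{2^{17}\max\{1,q^{-5/2}\}\,\delta}{\sqrt c}=\frac{(1-\theta)^2\delta}{C_0},
\]
which is \eqref{eq:new}.

\subsection{Proof of Theorem \ref{thm:noisy}}\label{app:noisy}

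Again assume $M\ge2$ and $\delta<2$. Put $\omega_k=G_k^{-3/2}\in[1,g^{-3/2}]$ and $\kappa=g^2\theta(1-\theta)/4$. In place of Lemma \ref{lem:gap}, we show that every $A\in St_K(\C^T)$ has a permutation $\pi$ with
\begin{equation}\label{eq:wgap}
\sum_k\omega_k\big[\mu(x_{\pi(k)})-\mu(a_k)-\kappa\,d(a_k,x_{\pi(k)})^2\big]\ge0 .
\end{equation}

Let $P$ and $b_i$ be as in Appendix \ref{app:gap}. Let $r_i$ and $c_k$ be the amounts by which the row and column sums of $P$ fall short of $1$. Then $Q_{ik}=P_{ik}+r_ic_k/\sum_jr_j$ is doubly stochastic; if all $r_j$ vanish, take $Q=P$. Fix $k$, and write $p_i=P_{ik}\le q_i=Q_{ik}$. With $u_i=b_iG_i$ and $\psi(u)=(u+\sigma^2)^{3/2}$, conditioning on the $b_i$ gives
\[
\mu(a_k)=\gamma\,\E\psi\Big(\sum_ip_iu_i\Big),\qquad \mu(x_i)=\gamma\,\E\psi(u_i).
\]
The function $\chi(u)=\psi(u)-\frac38u^2$ is convex and nondecreasing on $[0,1-\sigma^2]$. So $\chi(\sum_ip_iu_i)\le\sum_iq_i\chi(u_i)$, and likewise $(\sum_ip_i\E u_i)^2\le\sum_iq_i(\E u_i)^2$. Therefore
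\begin{align*}
\sum_iq_i\mu(x_i)-\mu(a_k)
&\ge\frac{3\gamma}8\Big[\sum_iq_i\E u_i^2-\E\Big(\sum_ip_iu_i\Big)^2\Big]\\
&\ge\frac{3\gamma}8\sum_i(q_i-p_i^2)\operatorname{Var}u_i
\ \ge\ \kappa\sum_iq_i(1-p_i).
\end{align*}
Multiplying by $\omega_k$ and summing over $k$ gives
\[
\sum_{i,k}Q_{ik}\,\omega_k\big[\mu(x_i)-\mu(a_k)-\kappa\,d(a_k,x_i)^2\big]\ge0 .
\]
By Birkhoff's theorem \cite[Section II.2]{bhatia}, every doubly stochastic matrix is a convex combination of permutation matrices. Hence some permutation satisfies \eqref{eq:wgap}.

Next, extend $x_1,\dots,x_K$ to an orthonormal basis $x_1,\dots,x_T$. Given the $b_i$, the coordinates $y_1x_i$ are independent $\mathcal{CN}(0,v_i)$ variables, where $v_i=u_i+\sigma^2$ for $i\le K$ and $v_i=\sigma^2$ otherwise. The $v_i$ are independent and at most $1$. Thus $\E y_1^Hy_1\preceq I_T$ and
\[
\E e^{\|y_1\|^2/2}=\E\prod_i(1-v_i/2)^{-1}\le\prod_i(1+\E v_i)\le e^{\theta K+\sigma^2T}.
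\]
Under \eqref{eq:noisy}, Lemma \ref{lem:norm} applies with $n=T$, $v=1$ and $\rho=\theta K+\sigma^2T$. So \eqref{eq:event} again holds with probability at least $1-M^{-1}$.

Compare a maximizer $A$ with the feasible point $[x_{\pi(1)},\dots,x_{\pi(K)}]$. By \eqref{eq:wgap} and Lemma \ref{lem:fluct}, the chain \eqref{eq:chain} holds with its $k$-th terms multiplied by $\omega_k$. Since $1\le\omega_k\le g^{-3/2}$, the bound \eqref{eq:final} holds with an extra factor $g^{-3/2}$. By \eqref{eq:noisy}, the result is at most $\delta$.

\end{document}
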